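\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{asu}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ED}{\mathbb{E}_{\mathcal D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\bf Reinforcement Learning from Survivors Under Unmeasured Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning on panel data is often run on the units that stayed until the last wave. When leaving depends on the actions and on a hidden state, such data contain no instance of the event that a good policy should prevent. We show that the infinite-horizon value of a policy, including its effect on leaving, is nevertheless identified. The setting is the confounded partially observable Markov decision process of Li et al.\ (2025), with continuous states and actions, under completeness and bridge conditions. We need no record of any unit that left and no parametric model for leaving. The only outside input is one retention rate, which multiplies the discount factor. Identification rests on a weight, determined by two linear balance equations, that turns the later waves of the survivors into the earlier waves of a less selected population. We construct a minimax estimator and bound the regret of the resulting policy. With finitely many states and continuous actions, the minimax regret from $n$ survivors has exact order $\min\{H,H^2/\sqrt n\}$, where $H=(1-\gamma)^{-1}$, for every panel of four or more waves. Deleting the last action of each trajectory raises it to order $H$ at every sample size.
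\end{abstract}

\section{Introduction}

Offline reinforcement learning evaluates and improves policies using trajectories that have already been collected. In observational studies, the people who chose the actions usually knew more than was recorded. The data are then described by a confounded partially observable Markov decision process (POMDP). Building on proximal causal inference (Miao et al., 2018), several authors identify policy values in such models from proxies of the hidden state (Tennenholtz et al., 2020; Miao et al., 2022; Shi et al., 2022; Bennett and Kallus, 2024). Li et al.\ (2025) treat continuous actions over an infinite horizon. They use a reward proxy together with the previous observed state and action.

These methods take the trajectories to be a random sample of the process. The application in Li et al.\ (2025) shows how that can fail. Its aim is a policy for long-term relationship satisfaction, and it uses 809 couples whose records are nearly complete over fourteen survey waves. A couple that separates early cannot supply such a record. Separation plausibly depends on the action under study and on the same hidden feelings that confound it. We therefore ask: \emph{can the value of a policy, including its effect on survival, be learned from the survivors alone?}

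Existing work on incomplete data answers different questions. Wang et al.\ (2025) evaluate policies under nonignorable dropout in a fully observed process, using a shadow variable and the records of the dropouts up to their departure. Wei et al.\ (2026) treat missing rewards, and Kubota et al.\ (2026) treat censored survival times. In both, the affected units remain in the sample. Hirano et al.\ (2001) correct panel attrition with a refreshment sample from the population. Conditioning on survival is known to distort a process (Darroch and Seneta, 1965; Brown et al., 1995), and Lalovic et al.\ (2026) fit parametric birth--death models under such conditioning. The closest proximal result is that of Li et al.\ (2022). From a selected and confounded sample, they identify the odds ratio of a single treatment when that ratio is constant across hidden strata. Graphical criteria exclude recovery when selection depends on the outcome (Bareinboim et al., 2014), but they do not use the fact that one mechanism acts at every wave. To our knowledge, no earlier result identifies a policy value from survivors alone.

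We make three contributions. First, we show that time homogeneity lets a panel serve as its own refreshment sample. This yields a Bellman equation for the $Q$-bridge in which the two sides are tested at different waves. Survival may be an unknown function of the hidden state and the action, and the process need not be stationary. Second, we construct a minimax estimator and a policy learner with root-$n$ regret. Third, we determine the limits of the problem. The retention rate and the final action are both indispensable, and three waves can be too few. For finite state spaces we obtain the minimax rate jointly in the sample size, the discount factor and the panel length, with no logarithmic gap. All proofs are in the Supplementary Material.

\section{Preliminaries}

We add an absorbing exit state $\dagger$ to the model of Li et al.\ (2025). Before exit, the state is $X_t=(S_t,O_t)\in\mathcal X$, with $S_t$ hidden and $O_t$ observed. All spaces are standard Borel, the action space is $\mathcal A\subset\mathbb R^d$, and $X_0\sim\nu$.

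Given the past and $X_t=x$, the reward proxy $W_t\sim \mathbf e(\cdot\mid x)$ and the action $A_t\sim\pi^b(a\mid x)\,da$ are drawn independently. The reward $R_t\in[0,1]$ and the next state are then drawn jointly from a kernel depending on $(x,W_t,A_t)$. The next-state marginal on $\mathcal X$ is $\mathbf P(\cdot\mid x,A_t)$, which does not involve $W_t$. Its total mass
\[
\sigma(x,a)=\mathbf P(\mathcal X\mid x,a)\le 1
\]
is the survival probability, and the remaining mass goes to $\dagger$. All these kernels are unknown, and none depends on $t$. The reward may be correlated with exit. We write $r(x,a)$ for its mean.

A target policy is a density $\pi(a\mid o)$. For $\gamma\in(0,1)$, its value in a population with state distribution $\mu$ is
\[
J_\mu(\pi)=\E_\pi\Big[\sum_{t\ge0}\gamma^tR_t\one\{X_t\ne\dagger\}\Big],\qquad X_0\sim\mu .
\]
The value at enrollment is $J(\pi)=J_\nu(\pi)$. Let $\mathsf Q^\pi(x,a)$ and $\mathsf V^\pi(x)$ be the value functions on the full state, and let $H=(1-\gamma)^{-1}$.

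Under the behavior policy, define
\[
B(x,\cdot)=\int\pi^b(a\mid x)\mathbf P(\cdot\mid x,a)\,da,\qquad \alpha_t=\nu B^t,\qquad h_t=B^t1,\qquad p_t=\nu(h_t).
\]
Thus $h_t(x)$ is the probability of surviving $t$ steps from $x$, and $p_t=\PP(X_t\neq\dagger)$. Let $\PP_t$ and $\E_t$ denote probability and expectation given $X_t\ne\dagger$. With $D_t=(O_t,W_t,A_t,R_t)$, the data are
\[
\mathcal D_n=\{D^i_{0:T}\}_{i=1}^n,\qquad\text{i.i.d.\ from }\PP_T .
\]
Nothing is recorded about a unit that exits before wave $T$. The \emph{retention rate} is $\lambda=p_T/p_{T-1}$.

We abbreviate $Y_t=(O_t,W_t)$ and $Z_t=(O_{t-1},A_{t-1},O_t)$. A bar denotes averaging over the proxy, so that $\bar g(x)=\int g(o,w)\,\mathbf e(dw\mid x)$. A bounded $g$ is a \emph{bridge} for $\varphi$ if $\bar g=\varphi$. A bounded $q(y,a)$ with $\bar q=\mathsf Q^\pi$ almost everywhere is a \emph{$Q$-bridge}. Finally, $q_\pi(y)=\int\pi(a\mid o)q(y,a)\,da$.

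\section{Methodology}

Section \ref{sec:id} removes the selection and identifies the policy value. Section \ref{sec:est} turns the identifying equations into an estimator, which Section \ref{sec:learn} uses to choose a policy.

\subsection{Identification Results}\label{sec:id}

\begin{asu}[Positivity]\label{a:pos}
For all $(x,a)$, we have $\pi^b(a\mid x)>0$ and $\mathbf P(\cdot\mid x,a)\ll\nu\ll B(x,\cdot)$.
\end{asu}

\begin{asu}[Completeness]\label{a:comp}
(a) For $1\le t\le T-1$ and integrable $\varphi$, if $\E_t[\varphi(X_t)\mid Z_t]=0$ then $\varphi=0$ a.s.
(b) For $\varphi\in L^1(\nu)$, if $\nu(\varphi\bar g)=0$ for all bounded $g$ then $\varphi=0$ a.s.
\end{asu}

Assumption \ref{a:pos} makes every $\alpha_t$ equivalent to $\nu$ and every $h_t$ positive. Assumption \ref{a:comp} states the usual completeness of the lagged proxy and of the reward proxy. With finitely many states, both parts are rank conditions.

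A survivor's last action is the only one that has not been selected on its consequences. Comparing the last waves with the preceding ones should therefore reveal which states and actions lead to exit. The obstacle is that the distribution of the hidden state also drifts over time. The two effects can be separated because drift tilts a window of waves through its first state, whereas selection tilts it through its last state.

Fix a lag $1\le\ell\le T-1$. Consider $\PP_T$-integrable weights $\omega=\omega(D_{0:\ell-1},O_\ell)$ and $u=u(O_1,A_1,D_{2:T})$, which may take either sign. We call $(\omega,u)$ an \emph{$\ell$-balancing pair} if $\E_T[\omega]=1$ and, for all bounded $g$,
\begin{equation}\label{balance}
\E_T[\omega\, g(Y_\ell)]=\E_T[u\,g(Y_0)],\qquad \E_T[\omega\, g(Y_{\ell+1})]=\E_T[u\,g(Y_1)].
\end{equation}
These equations are linear and involve only the law of the data.

\begin{thm}[Time shift]\label{t:shift}
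Under Assumptions \ref{a:pos} and \ref{a:comp}(b), $(\omega,u)$ is an $\ell$-balancing pair if and only if
\begin{equation}\label{latent}
\E_T[\omega\mid X_\ell]=\frac{p_T}{p_{T-\ell}}\frac{d\nu}{d\alpha_\ell}(X_\ell),\qquad
\E_T[u\mid X_1]=\frac{p_T}{p_{T-\ell}}\frac{h_{T-\ell-1}}{h_{T-1}}(X_1).
\end{equation}
Every such pair satisfies, for all bounded $G$,
\begin{equation}\label{shift}
\E_T[\omega\,G(D_{\ell:T})]=\E_{T-\ell}[G(D_{0:T-\ell})].
\end{equation}
\end{thm}

The right side of \eqref{shift} averages over everyone present at wave $T-\ell$, including the units that later left. Matching two marginal distributions thus recovers the whole joint law of that population. We write $\omega_\ell$ for the first component of any $\ell$-balancing pair. It need not be unique.

The first condition in \eqref{latent} asks for a function of the past that represents a density ratio, as the direction function of Li et al.\ (2025) does. For $\ell\le T-2$, the second is met by $u=u(Y_2)$ whenever
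\begin{equation}\label{ubridge}
\bar u=(p_T/p_{T-\ell})\,h_{T-\ell-2}/h_{T-2},
\end{equation}
because $\E_T[u(Y_2)\mid X_1=x]=B(\bar u h_{T-2})(x)/h_{T-1}(x)$. No new kind of proxy is required.

\begin{thm}[Identification]\label{t:id}
Let Assumptions \ref{a:pos} and \ref{a:comp} hold with $T\ge2$, and suppose that $\omega_1$ exists.

(a) A bounded $q$ is a $Q$-bridge for $\pi$ if and only if, for all bounded $f$,
\begin{equation}\label{bellman}
\E_T\big[\omega_1\{q(Y_T,A_T)-R_T\}f(Z_T,A_T)\big]=\gamma\lambda\,\E_T\big[q_\pi(Y_T)f(Z_{T-1},A_{T-1})\big].
\end{equation}
In that case $J_\mu(\pi)=\mu(\bar q_\pi)$ for every $\mu\ll\nu$. In particular, the value for the surviving cohort from wave $T$ onward is $\E_T[q_\pi(Y_T)]$.

(b) Let $2\le j\le T-1$ and suppose that $\omega_{T-j}$ exists. Given a bounded $k_0=v$, bounded functions $k_1,\dots,k_j$ solve
\begin{equation}\label{descent}
\E_T[k_i(Y_{T-i})f(Z_{T-i})]=\E_T[\omega_1k_{i-1}(Y_{T-i+1})f(Z_{T-i+1})],\qquad 1\le i\le j,
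\end{equation}
for all bounded $f$ if and only if $\bar k_i=\lambda^i\bar v/h_i$ for each $i$. In that case
\[
\Gamma_j(v):=\E_T[\omega_{T-j}k_j(Y_{T-j})]=\lambda^j\nu(\bar v)/p_j .
\]
Hence, whenever these equations are solvable,
\begin{equation}\label{enroll}
J(\pi)=\Gamma_j(q_\pi)/\Gamma_j(1),\qquad \lambda=\{p_T\,\Gamma_{T-1}(1)\}^{1/T}.
\end{equation}
\end{thm}

Equation \eqref{bellman} replaces the identification equation of Li et al.\ (2025, Theorem 3.1). They evaluate $q$ and $q_\pi$ at consecutive waves against one critic. Here both are evaluated at the last wave, and the critic moves. By \eqref{enroll}, the overall fraction $p_T$ of units retained can be supplied in place of $\lambda$.

Solvability of \eqref{balance}, \eqref{bellman} and \eqref{descent} is a property of the data law and $\lambda$. Once it holds, all models that satisfy Assumptions \ref{a:pos}--\ref{a:comp} and reproduce these two objects have the same policy value. With finitely many states, solvability is automatic.

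\begin{proposition}\label{p:finite}
Let $\mathcal X$ be finite, let $T\ge3$, and let Assumptions \ref{a:pos}--\ref{a:comp} hold. Then $\omega_1,\dots,\omega_{T-2}$ and all the bridges in Theorem \ref{t:id} exist. The data law and either $\lambda$ or $p_T$ therefore identify $J(\pi)$ for every $\pi$.
\end{proposition}

Neither the retention rate nor the condition on $T$ can be removed.

\begin{proposition}\label{p:nec}
(a) For $c\in(0,1)$, adding an independent exit with probability $1-c$ at each step leaves $\PP_T$ unchanged. It changes every policy value exactly as replacing $\gamma$ by $c\gamma$ does.

(b) For $T=2$, there are two models with finite $\mathcal X$ that satisfy Assumptions \ref{a:pos}--\ref{a:comp} and have the same data law and the same $\lambda$, but whose values $J(\pi)$ differ for every $\pi$ and $\gamma$.
\end{proposition}

\subsection{Minimax Estimation}\label{sec:est}

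Let $\ED$ denote the sample average. We choose a class $\Omega$ of pairs $(\omega,u)$, a class $\mathcal Q$ of candidate bridges, and critic classes $\mathcal G$ and $\mathcal F$. Put
\[
M(\omega,u;g_0,g_1)=\omega\{g_0(Y_\ell)+g_1(Y_{\ell+1})\}-u\{g_0(Y_0)+g_1(Y_1)\}.
\]
The first step estimates the weight by
\begin{equation}\label{what}
(\hat\omega_\ell,\hat u_\ell)=\argmin_{(\omega,u)\in\Omega}\Big\{|\ED\,\omega-1|+\sup_{g_0,g_1\in\mathcal G}|\ED M(\omega,u;g_0,g_1)|\Big\}.
\end{equation}
The second step uses any estimate $\hat\lambda\in[0,1]$ of the retention rate, such as one computed from published attrition counts. Define
\[
L_\pi(q,f)=\hat\omega_1\{q(Y_T,A_T)-R_T\}f(Z_T,A_T)-\gamma\hat\lambda\,q_\pi(Y_T)f(Z_{T-1},A_{T-1})
\]
and
\begin{equation}\label{qhat}
\hat Q^\pi=\argmin_{q\in\mathcal Q}\sup_{f\in\mathcal F}|\ED L_\pi(q,f)|,\qquad \hat V^\pi=(\hat Q^\pi)_\pi .
\end{equation}

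If $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space with feature map $\Phi$, the supremum in \eqref{qhat} is the norm of $\ED L_\pi(q,\Phi)$. Its square is quadratic in $q$, so the kernel reduction used by Li et al.\ (2025) remains available. Throughout, optimizers are taken to be measurable and may be inexact by $1/n$.

\subsection{Policy Learning}\label{sec:learn}

Let $Y^{\circ}_1,\dots,Y^{\circ}_n$ be i.i.d.\ records of $(O,W)$ from the population $\mu$ in which the policy will be used. They may be the last wave of the panel itself. For a policy class $\Pi$, set
\begin{equation}\label{pihat}
\hat J_\mu(\pi)=\frac1n\sum_{i=1}^n\hat V^\pi(Y_i^\circ),\qquad \hat\pi=\argmax_{\pi\in\Pi}\hat J_\mu(\pi).
\end{equation}
The weight $\hat\omega_1$ does not depend on $\pi$, so it is computed once, before the policy search. When the target is the enrollment population and no such records exist, we replace the average in \eqref{pihat} by a sample version of \eqref{enroll} with $j=2$. Section \ref{s:upper} gives the details.

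\section{Theoretical Results}

We first bound the error for general state spaces and then establish the minimax rate for finite ones. Let $d^\pi_\mu=(1-\gamma)\sum_t\gamma^t\PP_\pi\{(X_t,A_t)\in\cdot\}$ be the discounted visitation measure on $\mathcal X\times\mathcal A$, started from $\mu$.

\begin{asu}\label{a:class}
(i) The functions in $\Omega$, $\mathcal G$, $\mathcal F$ and $H^{-1}\mathcal Q$ are bounded by a constant $K\ge1$.
(ii) $\mathcal Q$ contains a $Q$-bridge for each $\pi\in\Pi$.
(iii) For each $\pi\in\Pi$, $\mathcal F$ contains a direction function $e^\pi$, meaning that for all bounded $\varphi$,
\[
\E_{T-1}[e^\pi(Z_{T-1},A_{T-1})\varphi(X_{T-1},A_{T-1})]=d^\pi_\mu(\varphi).
\]
\end{asu}

This is the counterpart of the realizability and direction-function conditions of Li et al.\ (2025). The first step needs a similar condition. We say that $(g_0,g_1)$ \emph{represents} a bounded variable $G=G(D_{0:T-\ell})$ if
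\begin{equation}\label{represent}
\begin{aligned}
\E_{T-\ell}[g_0(Y_0)+g_1(Y_1)\mid X_0]&=\E_{T-\ell}[G\mid X_0]-\E_{T-\ell}[G],\\
\E_{T-\ell}[g_0(Y_0)+g_1(Y_1)\mid X_1]&=0 .
\end{aligned}
\end{equation}

\begin{asu}\label{a:weight}
With $\ell=1$, the class $\Omega$ contains a balancing pair. For all $q\in\mathcal Q$ and $f\in\mathcal F$, some $g_0,g_1\in\mathcal G$ represent
$G_{q,f}=H^{-1}\{q(Y_{T-1},A_{T-1})-R_{T-1}\}f(Z_{T-1},A_{T-1})$.
\end{asu}

When the transition density is bounded above and below, a geometric series solves \eqref{represent} in terms of the full states (Section \ref{s:upper}). Assumption \ref{a:weight} asks that this solution have bridges in $\mathcal G$.

Let $N(\epsilon)$ be the product of five covering numbers: those of $\Omega$, $\mathcal G$, $\mathcal F$ and $H^{-1}\mathcal Q$ in the supremum norm, and that of $\Pi$ in the distance $\sup_o\|\pi(\cdot\mid o)-\pi'(\cdot\mid o)\|_1$. For $\delta\in(0,1)$, put
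\[
\varepsilon_n=n^{-1/2}\Big\{\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon+\sqrt{\log(2/\delta)}\Big\}.
\]

\begin{thm}\label{t:regret}
Let $T\geq2$ and let Assumptions \ref{a:pos} and \ref{a:class} hold. There is a constant $C$, depending only on $K$, with the following properties.

(a) Under Assumption \ref{a:weight}, with probability at least $1-\delta$,
\[
\sup_{\pi\in\Pi}|\hat J_\mu(\pi)-J_\mu(\pi)|\le CH^2\big(\varepsilon_n+|\hat\lambda-\lambda|\big),
\]
and the regret $\sup_{\pi\in\Pi}J_\mu(\pi)-J_\mu(\hat\pi)$ obeys the same bound.

(b) Suppose instead that all $B(x,\cdot)$ have densities in $[\kappa,1/\kappa]$ with respect to one probability measure. If step \eqref{what} is skipped and $\hat\omega_1\equiv1$, the same bounds hold with $\varepsilon_n$ replaced by $\varepsilon_n+(1-\kappa^2)^{T-2}$.
\end{thm}

For a Lipschitz policy class with $p$ parameters and fixed nuisance classes of finite entropy integral, the sampling term is $O(\sqrt{p/n})$. This is the rate that Li et al.\ (2025, Theorem 4.3) obtain from unselected trajectories. Part (b) shows that in a long panel it suffices to re-index the Bellman equation and rescale the discount factor.

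We next give a class in which all the conditions can be verified. Fix $\kappa\in(0,1/3]$ and $\mathcal A=[0,1]$. Let $\mathfrak M(\kappa)$ consist of the models in which $S_t$, $O_t$ and $W_t$ range over subsets of $\{1,\dots,\lfloor1/\kappa\rfloor\}$ and the following hold:
\begin{enumerate}
\item $\nu(x)$, $\pi^b(a\mid x)$ and $\mathbf P(x'\mid x,a)$ are at least $\kappa$, and $r$, $\pi^b$ and $\mathbf P$ are $\kappa^{-1}$-Lipschitz in $a$.
\item Every $\varphi$ on $\mathcal X$ has a bridge bounded by $\|\varphi\|_\infty/\kappa$.
\item $\E_t[\beta_t\beta_t^\top]\succeq\kappa I$ for $1\le t\le T-1$, where $\beta_t=(\PP_t(X_t=x\mid Z_t))_{x\in\mathcal X}$.
\end{enumerate}
The last two conditions quantify Assumption \ref{a:comp}. Let $\Pi$ be the class of all policies whose densities are $\kappa^{-1}$-Lipschitz in $a$.

\begin{thm}[Minimax rate]\label{t:minimax}
Let $n\ge1$, $T\ge3$ and $\gamma\in[1/2,1)$, and consider procedures that are given $\mathcal D_n$ and $\lambda$. The two risks
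\[
\inf_{\hat J}\sup_{\mathfrak M(\kappa)}\E\sup_{\pi\in\Pi}|\hat J(\pi)-J(\pi)|
\qquad\text{and}\qquad
\inf_{\hat\pi\in\Pi}\sup_{\mathfrak M(\kappa)}\E\Big[\sup_{\pi\in\Pi}J(\pi)-J(\hat\pi)\Big]
\]
both lie between $c\min\{H,H^2/\sqrt n\}$ and $C\min\{H,H^2/\sqrt n\}$. Here $c>0$ is absolute and $C$ depends only on $\kappa$. If $A_T$ is deleted from the data, both risks are at least $cH$. The lower bounds hold even if the whole survival curve $(p_t)_{t\ge0}$ is known.
\end{thm}

The rate does not involve $T$. The data contain $nT$ transitions, but in the worst case each survivor contributes only one informative action. The usual transition tuples use only $(O,W)$ from the last wave, and so discard exactly that action. For comparison, $N$ unselected transitions from a generative model of a fixed finite Markov decision process give error $H^{3/2}/\sqrt N$, up to logarithms (Azar et al., 2013).

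\section{Examples}

\paragraph{A reversed ranking.}
Take a single state, a uniform behavior policy on $[0,1]$, $R_t=(1+A_t)/2$ and $\sigma(a)=1-a/2$. A policy with mean action $m$ has
\[
J(\pi)=\frac{(1+m)/2}{1-\gamma+\gamma m/2},
\]
which decreases in $m$ when $\gamma>2/3$. Applied to survivors, the uncorrected Bellman equation returns $H(1+m)/2$, which increases in $m$. It therefore ranks all policies in reverse, and discounting by $\gamma\lambda$ does not repair the ranking. At $\gamma=0.9$ it favors policies whose value approaches $1.82$, although values approaching $5$ are available.

The correction is explicit here, with $\omega_1\equiv1$ and $\lambda=3/4$. Among survivors, $A_{T-1}$ has density $\frac43(1-a/2)$ and $A_T$ is uniform. The ratio of these densities, multiplied by $\lambda$, is $\sigma$.

\paragraph{A continuous hidden state.}
Let $S_t$, $W_t$ and $A_t$ lie on the circle $\mathbb R/\mathbb Z$, with no observed state. Let $W_t$ equal $S_t$ plus noise and, given survival, let $S_{t+1}$ equal $A_t$ plus noise. The noises are independent and wrapped Laplace with scale $b$. Let $r$, $\pi^b$, $\sigma$ and the density $\nu$ be smooth and positive, but otherwise arbitrary.

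The noise density is positive and has nonzero Fourier coefficients, so Assumptions \ref{a:pos}--\ref{a:comp} hold. Every smooth $\varphi$ has the bridge $\varphi-b^2\varphi''$. The functions $h_j$, $\mathsf V^\pi$ and $\mathsf Q^\pi(\cdot,a)$ are smooth, uniformly in $a$, so all the required bridges exist. The first condition in \eqref{latent} is met by a multiple of $(\nu-b^2\nu'')(A_{\ell-1})/\rho(A_{\ell-1})$, where $\rho$ is the density of $A_{\ell-1}$ under $\PP_\ell$. Hence $J(\pi)$ is identified for $T\ge3$, although behavior, reward and survival all depend nonparametrically on a continuous hidden state.

\section{Discussion}

A sample of survivors contains the information needed to evaluate a policy's effect on survival, apart from one scalar. The proxies used to remove confounding also remove the selection.

Time homogeneity is essential. It is a standing assumption in infinite-horizon policy evaluation, but here it does more work: a change of behavior at the last wave would be mistaken for selection. We also assume that exit ends the reward stream and is not directly affected by $W_t$. Nonresponse by a unit whose process continues defines a different target. For continuous states the existence of bridges is assumed, as elsewhere in proximal inference, and our matching bounds cover finite state spaces only. We have not studied the numerical behavior of the estimator or reanalyzed the Pairfam data.

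\appendix
\section{Supplementary Material}

\subsection{Proof of Theorem \ref{t:shift}}

Put $m=T-\ell\ge1$. For any integrable $\omega$ and $u$ of the stated forms, define
\[
\xi(x)=\frac{p_m}{p_T}\frac{d\alpha_\ell}{d\nu}(x)\,\E_T[\omega\mid X_\ell=x],\qquad
\eta(x)=\frac{p_m}{p_T}\frac{h_{T-1}}{h_{m-1}}(x)\,\E_T[u\mid X_1=x].
\]
Condition \eqref{latent} says that $\xi=\eta=1$.

Under $\PP_T$, the state $X_\ell$ has law $h_m\alpha_\ell/p_T$. Under $\PP_m$, the state $X_0$ has law $h_m\nu/p_m$. Given $X_\ell=x$, the block $D_{\ell:T}$ is independent of $\omega$ under $\PP_T$, by the Markov property. By time homogeneity, it has the law of $D_{0:m}$ given $X_0=x$ under $\PP_m$. Therefore
\begin{equation}\label{xi}
\E_T[\omega\,G(D_{\ell:T})]=\E_m[\xi(X_0)G(D_{0:m})].
\end{equation}

Since $W_t$ is independent of $(A_t,X_{t+1})$ given $X_t$, the law of $(X_0,W_0,X_1,W_1)$ under $\PP_t$, for $t\ge1$, is
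\begin{equation}\label{twowave}
p_t^{-1}\,\nu(dx_0)\,\mathbf e(dw_0\mid x_0)\,B(x_0,dx_1)\,\mathbf e(dw_1\mid x_1)\,h_{t-1}(x_1).
\end{equation}
The weight $u$ uses neither $W_1$ nor $R_1$, so under $\PP_T$ it is independent of $(X_0,W_0,W_1)$ given $X_1$. Comparing \eqref{twowave} at $t=T$ and $t=m$ gives $\E_T[u\,g(Y_j)]=\E_m[\eta(X_1)g(Y_j)]$ for $j=0,1$. Together with \eqref{xi}, this yields
\begin{equation}\label{imb}
\E_T[\omega\,g(Y_{\ell+j})-u\,g(Y_j)]=\E_m[\{\xi(X_0)-\eta(X_1)\}g(Y_j)],\qquad j=0,1.
\end{equation}
So far only Assumption \ref{a:pos} has been used. If $\xi=\eta=1$, then \eqref{xi} and \eqref{imb} show that the pair balances and that \eqref{shift} holds.

Conversely, suppose that the pair balances. By \eqref{twowave}, we may replace $g(Y_j)$ by $\bar g(X_j)$ on the right of \eqref{imb}. The law of $X_j$ is absolutely continuous with respect to $\nu$, so Assumption \ref{a:comp}(b) gives
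\[
\E_m[\xi(X_0)-\eta(X_1)\mid X_j]=0,\qquad j=0,1.
\]
We now use the classical argument for two variables that are conditional expectations of each other. The last display implies
\[
\E_m\big[\{\xi(X_0)-\eta(X_1)\}\{\arctan\xi(X_0)-\arctan\eta(X_1)\}\big]=0 .
\]
The integrand is positive unless $\xi(X_0)=\eta(X_1)$, so this equality holds almost surely. By \eqref{twowave} and Assumption \ref{a:pos}, the law of $(X_0,X_1)$ is equivalent to $\nu\otimes\nu$. Hence $\xi$ and $\eta$ equal a common constant, which is $\E_m\xi(X_0)=\E_T\omega=1$. \qed

\subsection{Proof of Theorem \ref{t:id}}

(a) Define the Bellman residual $\delta_q^\pi=\bar q-r-\gamma\mathbf P\bar q_\pi$ on $\mathcal X\times\mathcal A$, and put
\[
\mathcal L_\pi(q,f)=\E_{T-1}[\delta^\pi_q(X_{T-1},A_{T-1})f(Z_{T-1},A_{T-1})].
\]
We have $\lambda\E_T[\,\cdot\,]=\E_{T-1}[\,\cdot\,\one\{X_T\ne\dagger\}]$. Conditioning on $(Z_{T-1},X_{T-1},A_{T-1})$ therefore gives
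\begin{equation}\label{Lpop}
\begin{aligned}
\mathcal L_\pi(q,f)={}&\E_{T-1}[\{q(Y_{T-1},A_{T-1})-R_{T-1}\}f(Z_{T-1},A_{T-1})]\\
&-\gamma\lambda\,\E_T[q_\pi(Y_T)f(Z_{T-1},A_{T-1})].
\end{aligned}
\end{equation}
By \eqref{shift} with $\ell=1$, equation \eqref{bellman} says that $\mathcal L_\pi(q,f)=0$.

Suppose this holds for all $f$. Take $f(z,a)=f_1(z)f_2(a)$, with $f_1$ ranging over the indicators of a countable generating algebra. For almost every $a$ we obtain
\[
\E_{T-1}[\delta_q^\pi(X_{T-1},a)\pi^b(a\mid X_{T-1})\mid Z_{T-1}]=0 .
\]
Assumptions \ref{a:pos} and \ref{a:comp}(a) give $\delta_q^\pi=0$ almost everywhere for $\nu\otimes da$. The converse implication is immediate.

Since $\mathbf P(\cdot\mid x,a)\ll\nu$ and $\pi$ has a density, the Bellman operator is a $\gamma$-contraction on $L^\infty(\nu\otimes da)$. Thus $\delta^\pi_q=0$ if and only if $\bar q=\mathsf Q^\pi$. In that case $\bar q_\pi=\mathsf V^\pi$, which proves (a).

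(b) Put $t=T-i\ge1$. The left side of \eqref{descent} equals
\[
(p_t/p_T)\,\E_t[(\bar k_ih_i)(X_t)f(Z_t)].
\]
By \eqref{shift}, the right side equals
\[
\E_{T-1}[k_{i-1}(Y_t)f(Z_t)]=(p_t/p_{T-1})\,\E_t[(\bar k_{i-1}h_{i-1})(X_t)f(Z_t)].
\]
Their difference is
\begin{equation}\label{kres}
(p_t/p_T)\,\E_t[(\bar k_ih_i-\lambda\bar k_{i-1}h_{i-1})(X_t)f(Z_t)].
\end{equation}
By Assumption \ref{a:comp}(a) and induction from $h_0=1$, the system \eqref{descent} is equivalent to $\bar k_ih_i=\lambda^i\bar v$ for each $i$. Applying \eqref{shift} with $\ell=T-j$ gives
\[
\Gamma_j(v)=\E_j[k_j(Y_0)]=\nu(\bar k_jh_j)/p_j=\lambda^j\nu(\bar v)/p_j .
\]
Both formulas in \eqref{enroll} follow, since $\lambda^{T-1}/p_{T-1}=\lambda^T/p_T$. \qed

\subsection{Proof of Proposition \ref{p:finite}}

By Assumption \ref{a:comp}(b) and finite dimensionality, the indicator of each $x$ has a bridge $g_x$. So every function on $\mathcal X$ has a bridge, including those in \eqref{ubridge} and Theorem \ref{t:id}(b). Moreover, $\sum_x\mathsf Q^\pi(x,a)g_x(y)$ is a $Q$-bridge.

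Let $\beta_t=(\PP_t(X_t=x\mid Z_t))_x$ and $\Sigma_t=\E_t[\beta_t\beta_t^\top]$. Since $\varphi^\top\Sigma_t\varphi=\E_t\{\E_t[\varphi(X_t)\mid Z_t]^2\}$, Assumption \ref{a:comp}(a) makes $\Sigma_t$ invertible. The functions $\chi_{t,x}(Z_t)=(\Sigma_t^{-1}\beta_t)_x$ satisfy
\begin{equation}\label{chi}
\E_t[\chi_{t,x}(Z_t)\varphi(X_t)]=\varphi(x)\qquad\text{for all }\varphi.
\end{equation}
For a function $\omega$ of the past, $\E_T[\omega\mid X_\ell]=\E_\ell[\omega\mid X_\ell]$. Hence the first condition in \eqref{latent} is met by
\begin{equation}\label{omega}
\omega_\ell=\frac{p_T}{p_\ell\,p_{T-\ell}}\sum_x\nu(x)\chi_{\ell,x}(Z_\ell).
\end{equation}
Theorems \ref{t:shift} and \ref{t:id} now apply. \qed

\subsection{Proof of Proposition \ref{p:nec}}

(a) The extra exit multiplies the probability of every path that reaches wave $t$ by $c^t$, under every policy. This factor cancels in $\PP_T$ and combines with $\gamma^t$ in the value.

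(b) Let $R_t\equiv1$, and let the actions be uniform and have no effect. Let $O_t\in\{0,1\}$ and $S_t\in\{s_-,s_+\}$, and let $W_t$ be Bernoulli with mean $(S_t+4)/8$. The survival probability is $\theta(S_t+b)$. Given survival, $O_{t+1}$ is uniform and, independently, $S_{t+1}$ has the two-point law with mean $O_t$. Initially, $S_0$ has mean zero and is independent of $O_0$, and $\PP(O_0=o)\propto1/(o+b)$. The two models are
\[
(s_-,s_+,b)=(-1,2,2)\qquad\text{and}\qquad(s_-,s_+,b)=(-3,7/3,7).
\]
All state and transition probabilities are positive. The two values of $O_{t-1}$ give different laws of $S_t$, and the two values of $S_t$ give different laws of $W_t$. So Assumptions \ref{a:pos}--\ref{a:comp} hold.

Given $O_0=o$, the second step is survived with probability $\theta(o+b)$, which cancels the initial weights. Under $\PP_2$, the variables $O_0,O_1,O_2$ are therefore independent and uniform. Given them, $S_0,S_1,S_2$ are independent with means $m(0)$, $m(O_0)$ and $O_1$, where
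\[
m(o)=o+\frac{(o-s_-)(s_+-o)}{o+b}.
\]
Both models have $m(0)=1$ and $m(1)=5/3$. These means determine the law of the proxies, so the data laws agree.

We also have $p_1=\theta b$ and $\lambda=2\theta b(1+b)/(1+2b)$. Choose $\theta$ in each model so that $\lambda=1/20$. Then $p_1=5\lambda/6$ in the first model and $p_1=15\lambda/16$ in the second, and $\sigma\le1/12$ in both. Hence $J-1\le\frac{12}{11}\gamma p_1=\frac{10}{11}\gamma\lambda$ in the first model, whereas $J-1\ge\frac{15}{16}\gamma\lambda$ in the second. \qed

\subsection{Proof of Theorem \ref{t:regret}}

We use the following consequence of the bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2) and the bounded differences inequality. Let a class of functions be bounded by one, with covering numbers $N'(\epsilon)$ in the supremum norm. With probability at least $1-\delta$, all its sample means lie within
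\[
Cn^{-1/2}\Big\{\int_0^1\sqrt{\log N'(\epsilon)}\,d\epsilon+\sqrt{\log(2/\delta)}\Big\}
\]
of their expectations, for an absolute constant $C$.

Products of bounded functions are Lipschitz in each factor. In addition,
\[
\|q_\pi-q'_{\pi'}\|_\infty\le\|q-q'\|_\infty+KH\sup_o\|\pi(\cdot\mid o)-\pi'(\cdot\mid o)\|_1 .
\]
So with probability at least $1-\delta$, the sample means of
\[
\omega,\qquad M,\qquad H^{-1}\omega(q-R_T)f,\qquad H^{-1}q_\pi f,\qquad H^{-1}q_\pi(Y^\circ)
\]
are all within $C\varepsilon_n$ of their expectations, uniformly over the classes. We work on this event. Population expectations below treat fitted functions as fixed.

(a) Suppose that $(g_0,g_1)$ represents $G$. By \eqref{imb}, \eqref{represent} and \eqref{xi}, every pair $(\omega,u)$ satisfies
\begin{equation}\label{exact}
\E_T[\omega\,G(D_{\ell:T})]-\E_{T-\ell}[G]=\E_TM(\omega,u;g_0,g_1)+(\E_T\omega-1)\,\E_{T-\ell}[G].
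\end{equation}
The population version of the criterion in \eqref{what} vanishes at a balancing pair. It is therefore at most $C\varepsilon_n$ at $(\hat\omega_1,\hat u_1)$. By \eqref{exact} and Assumption \ref{a:weight},
\begin{equation}\label{shifterr}
\sup_{q,f}\big|\E_T[\hat\omega_1G_{q,f}(D_{1:T})]-\E_{T-1}[G_{q,f}]\big|\le C\varepsilon_n .
\end{equation}
Combining this with \eqref{Lpop} gives
\[
\sup_{\pi,q,f}|\ED L_\pi(q,f)-\mathcal L_\pi(q,f)|\le CH(\varepsilon_n+|\hat\lambda-\lambda|).
\]
Since $\mathcal L_\pi(q,\cdot)$ vanishes at a $Q$-bridge, the definition \eqref{qhat} implies
\[
\sup_{\pi,f}|\mathcal L_\pi(\hat Q^\pi,f)|\le CH(\varepsilon_n+|\hat\lambda-\lambda|).
\]

We finish with the direction-function argument of Uehara et al.\ (2020) and Shi et al.\ (2022). The sum defining $d^\pi_\mu$ telescopes, so
\[
\mathcal L_\pi(q,e^\pi)=d^\pi_\mu(\delta^\pi_q)=(1-\gamma)\{\mu(\bar q_\pi)-J_\mu(\pi)\}.
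\]
As $e^\pi\in\mathcal F$, it follows that
\begin{equation}\label{popvalue}
\sup_{\pi}\big|\mu(\overline{\hat V^\pi})-J_\mu(\pi)\big|\le CH^2(\varepsilon_n+|\hat\lambda-\lambda|).
\end{equation}
Replacing the mean by the sample average over $Y^\circ$ adds at most $CH\varepsilon_n$. The regret is at most twice the uniform error, plus the optimization tolerance.

(b) Let $\rho$ be the reference measure. Under $\PP_{T-1}$, the states form a Markov chain with kernels
\[
\frac{B(x,dx')h_{j-1}(x')}{h_j(x)}\ge\kappa^2\,\frac{h_{j-1}(x')\rho(dx')}{\rho(h_{j-1})},\qquad j=T-1,\dots,1.
\]
By Doeblin's argument, each kernel contracts oscillations by the factor $1-\kappa^2$. This is the standard route to forgetting under conditioning on survival (Champagnat and Villemonais, 2016).

The variable $G_{q,f}$ depends only on waves $T-2$ and $T-1$. So $\E_{T-1}[G_{q,f}\mid X_0]$ has oscillation at most $C(1-\kappa^2)^{T-2}$. For $\omega\equiv1$, the function $\xi$ in \eqref{xi} is a probability density. Hence \eqref{shifterr} holds with $C(1-\kappa^2)^{T-2}$ on the right, and the rest of the proof is unchanged. \qed

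\subsection{Proof of Theorem \ref{t:minimax}: upper bounds}\label{s:upper}

Constants here depend only on $\kappa$. Call a function \emph{regular} if it is bounded by such a constant and is Lipschitz, with such a constant, in its single action argument.

\emph{Step 1: uniform bounds.} From $\kappa\le B(x,x')\le1$ we obtain, for all $t$ and $x$,
\[
\PP_t(X_t=x)\ge\kappa,\qquad \kappa\le p_{t+1}/p_t\le1,\qquad \kappa\le h_t(x)/p_t\le1/\kappa .
\]
The last bound holds because, for $t\ge1$, all values of $h_t$ lie between $\kappa\sum_xh_{t-1}(x)$ and $\sum_xh_{t-1}(x)$. By Bayes' rule, each entry of $\beta_t$ is a ratio of regular functions with denominator at least $\kappa^3$. Hence every $\chi_{t,x}$ in \eqref{chi} is regular.

\emph{Step 2: the classes.} Let $\ell\le T-2$. The factor in \eqref{omega} equals $\E_\ell[h_{T-\ell}(X_\ell)]/p_{T-\ell}\le1/\kappa$, so $\omega_\ell$ is regular. The right side of \eqref{ubridge} is at most $\kappa^{-4}$, so $u$ can be chosen bounded by $\kappa^{-5}$. By the Bellman equation, $H^{-1}\mathsf Q^\pi$ is regular, and so is $H^{-1}\sum_x\mathsf Q^\pi(x,a)g_x(y)$. By \eqref{chi}, a direction function is
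\[
e^\pi(z,a)=\sum_{x=(s,o)}\chi_{T-1,x}(z)\,d^\pi_\nu(\{x\}\times\mathcal A)\,\frac{\pi(a\mid o)}{\pi^b(a\mid x)}.
\]

Accordingly, let $\Omega$ consist of regular functions of $Z_\ell$ paired with functions of $Y_2$ bounded by $\kappa^{-5}$. Let $H^{-1}\mathcal Q$ consist of regular functions. Let $\mathcal F$ consist of sums of at most $1/\kappa$ products of a regular function of $z$ and a regular function of $a$. Let $\mathcal G$ be a large enough supremum-norm ball of functions of $y$. These classes and $\Pi$ have metric entropy at most $C/\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Thus $\varepsilon_n\le C\sqrt{\log(2/\delta)/n}$.

\emph{Step 3: representation.} Under $\PP_{T-\ell}$, define $U\varphi=\E[\varphi(X_1)\mid X_0=\cdot\,]$ and $U^*\psi=\E[\psi(X_0)\mid X_1=\cdot\,]$. The kernel of $U$ dominates $\kappa h/\sum_xh(x)$, where $h=h_{T-\ell-1}$. So $U$ contracts oscillations by the factor $1-\kappa$. Given a bounded $G$, put $\psi=\E[G\mid X_0=\cdot\,]-\E G$ and
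\[
\varphi_0=\sum_{i\ge0}(UU^*)^i\psi,\qquad\varphi_1=-U^*\varphi_0 .
\]
This is the alternating projection series familiar from estimation with known marginals (Bickel et al., 1991). Its $i$th term has mean zero and oscillation at most $2(1-\kappa)^i\|G\|_\infty$. Both functions are therefore bounded by $2\|G\|_\infty/\kappa$.

We have $\varphi_0+U\varphi_1=\psi$ and $U^*\varphi_0+\varphi_1=0$. By \eqref{twowave}, bridges for $\varphi_0$ and $\varphi_1$ represent $G$. Assumptions \ref{a:class} and \ref{a:weight} thus hold, and \eqref{popvalue} applies with $\mu=\nu$ and $\hat\lambda=\lambda$. Moreover, \eqref{exact} and scaling give
\begin{equation}\label{allG}
\big|\E_T[\hat\omega_\ell G(D_{\ell:T})]-\E_{T-\ell}[G]\big|\le C\varepsilon_n\|G\|_\infty
\end{equation}
for all bounded $G$ and $\ell\in\{1,T-2\}$. Here and below, the uniform deviation event is enlarged to cover both lags and the classes of Step 4.

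\emph{Step 4: the enrollment distribution.} Let $v$ be the constant $1$ or the indicator $\one_y$ of a value of $Y$, and set $\hat k_0=v$. For $i=1,2$, form the sample version of \eqref{descent} with $\hat\omega_1$ and $\hat k_{i-1}$. Choose $\hat k_i$, bounded by $\kappa^{-3}$, to minimize the largest absolute discrepancy over regular $f$.

By \eqref{allG}, the sample discrepancy is uniformly within $C\varepsilon_n$ of \eqref{kres}, in which $1\le p_t/p_T\le\kappa^{-2}$. We claim that
\[
\big\|\overline{\hat k_i}\,h_i-\lambda^i\bar v\big\|_\infty\le C\varepsilon_n,\qquad i=0,1,2.
\]
This is trivial for $i=0$. If it holds for $i-1$, then a bridge for $\lambda^i\bar v/h_i$ is feasible and has discrepancy at most $C\varepsilon_n$. The same is then true of the minimizer. Taking $f=\chi_{T-i,x}$ in \eqref{kres} proves the claim for $i$.

By \eqref{allG} with $\ell=T-2$,
\[
\hat\Gamma(v):=\ED[\hat\omega_{T-2}\hat k_2(Y_{T-2})]=\lambda^2\nu(\bar v)/p_2+O(\varepsilon_n),
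\]
and $\lambda^2/p_2\ge\kappa^2$. Let $\hat\nu(y)$ be $\hat\Gamma(\one_y)/\max\{\hat\Gamma(1),\kappa^2\}$. It is within $C\varepsilon_n$ of $\PP(Y_0=y)$.

Let $\hat J(\pi)$ be $\sum_y\hat\nu(y)\hat V^\pi(y)$, truncated to $[0,H]$. By \eqref{popvalue}, its uniform error is at most $\min\{H,CH^2\varepsilon_n\}$ with probability at least $1-\delta$. The estimator does not depend on $\delta$, so integrating the tail gives the bound in expectation. A maximizer of $\hat J$ attains the regret bound. \qed

\subsection{Proof of Theorem \ref{t:minimax}: lower bounds}

Take one state, $R_t\equiv1$, $\phi(a)=2a-1$ and $0<\epsilon\le1/(8H)$. Define two models by
\[
\pi^b_\pm(a)=1\pm\epsilon\phi(a),\qquad\sigma_\pm(a)=\frac{\gamma}{1\pm\epsilon\phi(a)} .
\]
Then $4/9\le\sigma_\pm\le1$, and both models belong to $\mathfrak M(\kappa)$. Since $\pi^b_\pm\sigma_\pm\equiv\gamma$, both have $p_t=\gamma^t$. Among survivors the actions are independent. The actions $A_0,\dots,A_{T-1}$ are uniform, and $A_T$ has density $1\pm\epsilon\phi$.

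The Kullback--Leibler divergence for one trajectory is at most the chi-squared divergence
\[
\int_0^1\frac{4\epsilon^2\phi^2}{1-\epsilon\phi}\,da\le2\epsilon^2,
\]
whatever $T$ is. By Pinsker's inequality, the two laws of $\mathcal D_n$ are within total variation distance $\epsilon\sqrt n$. Without $A_T$ they coincide.

For a policy $\pi$, put $m(\pi)=\int\pi\phi$ and $s_\pm(\pi)=\int\pi\sigma_\pm$, so that $J_\pm(\pi)=1/\{1-\gamma s_\pm(\pi)\}$. For $|y|\le\epsilon\le1/8$ we have $1-y\le(1+y)^{-1}\le1-y+\epsilon/7$. Hence
\[
\gamma\{1\mp\epsilon m(\pi)\}\le s_\pm(\pi)\le\gamma\{1\mp\epsilon m(\pi)+\epsilon/7\}.
\]

The policies $1\mp\phi$ belong to $\Pi$ and have $m=\mp1/3$. In model $\pm$, the policy $1\mp\phi$ therefore has $s_\pm\ge\gamma(1+\epsilon/3)$. Every policy with $\pm m(\pi)\ge0$ has $s_\pm\le\gamma(1+\epsilon/7)$. The gap is at least $\gamma\epsilon/6$.

All these values of $s$ are at least $\gamma(1-\epsilon)$, so $1-\gamma s\le3/H$. On this range the derivative of $s\mapsto1/(1-\gamma s)$ is at least $\gamma H^2/9$. Since $\gamma\ge1/2$, the gap in value is at least
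\[
\Delta=\epsilon H^2/216 .
\]
Thus a learner has regret at least $\Delta$ in model $+$ when $m(\hat\pi)\ge0$, and in model $-$ when $m(\hat\pi)<0$. The same inequalities give $J_+(1-\phi)-J_-(1-\phi)\ge\Delta$.

The two error probabilities of any test sum to at least one minus the total variation distance. With $\epsilon=\min\{1/H,1/\sqrt n\}/8$, both risks are therefore at least $7\Delta/32$, which has order $\min\{H,H^2/\sqrt n\}$. When $A_T$ is deleted, take $\epsilon=1/(8H)$ to obtain order $H$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Azar, M. G., Munos, R., and Kappen, H. J. (2013), ``Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model,'' \emph{Machine Learning}, 91, 325--349.

Bareinboim, E., Tian, J., and Pearl, J. (2014), ``Recovering from selection bias in causal and statistical inference,'' in \emph{AAAI}.

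Bennett, A. and Kallus, N. (2024), ``Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes,'' \emph{Operations Research}, 72. arXiv:2110.15332.

Bickel, P. J., Ritov, Y., and Wellner, J. A. (1991), ``Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions,'' \emph{Annals of Statistics}, 19, 1316--1346.

Brown, S. J., Goetzmann, W. N., and Ross, S. A. (1995), ``Survival,'' \emph{Journal of Finance}, 50, 853--873.

Champagnat, N. and Villemonais, D. (2016), ``Exponential convergence to quasi-stationary distribution and $Q$-process,'' \emph{Probability Theory and Related Fields}, 164, 243--283.

Darroch, J. N. and Seneta, E. (1965), ``On quasi-stationary distributions in absorbing discrete-time finite Markov chains,'' \emph{Journal of Applied Probability}, 2, 88--100.

Hirano, K., Imbens, G. W., Ridder, G., and Rubin, D. B. (2001), ``Combining panel data sets with attrition and refreshment samples,'' \emph{Econometrica}, 69, 1645--1659.

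Kubota, K., Takahashi, M., and Saito, Y. (2026), ``Off-policy evaluation and learning for survival outcomes under censoring,'' arXiv:2603.22900.

Lalovic, M., Georgiou, N., and Kiss, I. Z. (2026), ``Likelihood-based inference for birth-death processes with composite birth mechanisms,'' arXiv:2604.20422.

Li, K. Q., Shi, X., Miao, W., and Tchetgen Tchetgen, E. (2022), ``Doubly robust proximal causal inference under confounded outcome-dependent sampling,'' arXiv:2208.01237.

Li, Y., Han, E., Hu, Y., Zhou, W., Qi, Z., Cui, Y., and Zhu, R. (2025), ``Reinforcement learning with continuous actions under unmeasured confounding,'' arXiv:2505.00304.

Miao, R., Qi, Z., and Zhang, X. (2022), ``Off-policy evaluation for episodic partially observable Markov decision processes under non-parametric models,'' in \emph{NeurIPS}. arXiv:2209.10064.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018), ``Identifying causal effects with proxy variables of an unmeasured confounder,'' \emph{Biometrika}, 105, 987--993.

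Shi, C., Uehara, M., Huang, J., and Jiang, N. (2022), ``A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes,'' in \emph{ICML}. arXiv:2111.06784.

Tennenholtz, G., Mannor, S., and Shalit, U. (2020), ``Off-policy evaluation in partially observable environments,'' in \emph{AAAI}. arXiv:1909.03739.

Uehara, M., Huang, J., and Jiang, N. (2020), ``Minimax weight and Q-function learning for off-policy evaluation,'' in \emph{ICML}.

van der Vaart, A. W. and Wellner, J. A. (1996), \emph{Weak Convergence and Empirical Processes}, Springer.

Wang, H., Xu, Y., Lu, W., and Song, R. (2025), ``Off-policy evaluation under nonignorable missing data,'' in \emph{ICML}. arXiv:2507.06961.

Wei, Z., Qu, A., and Miao, R. (2026), ``Off-policy evaluation for missingness-aware policies in MDPs with rewards missing not at random,'' arXiv:2606.20206.

\endgroup
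\end{document}
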